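# When Continuity Restores Monotonicity: Sharp Hölder Exponents for Removable Graphs

Claude

*Autonomous unpublished manuscript*

A closed subset of $\mathbb R^n$, $n\ge 2$, is removable for convexity if every continuous function which is locally convex outside it is convex. We prove that a closed set covered by countably many Hölder graphs of exponent $2/3$ is removable if and only if it contains no piece of a d.c. hypersurface. The exponent $2/3$ cannot be lowered. Local monotonicity of a continuous gradient mapping passes through all Hölder graphs of exponent $\alpha\in(0,1]$ exactly when $\alpha\ge 2/3$; for general continuous mappings it does so exactly when $\alpha=1$. We also construct a nonremovable, totally disconnected compact set of finite $(n-1)$-dimensional measure.

*Keywords:* Monotonicity, cyclic monotonicity, removable sets, d.c. hypersurfaces, saddle functions

## 1. Introduction and notation

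A mapping $u:\mathbb R^n\to\mathbb R^n$ is monotone when
$$\langle u(z)-u(z'),z-z'\rangle\ge 0\qquad\forall\,z,z'\in\mathbb R^n.\tag{Mon}$$
Crouzeix and Ocaña Anaya [3] showed that, for monotone set-valued mappings, maximality amounts to continuity properties of the domain and of the mapping. A maximal monotone mapping is then recovered from its values on any dense subset $S$ of its domain. Their criterion is the same for monotone and for cyclically monotone mappings.

In that theory the global inequality (Mon) is a hypothesis. Derivative tests give it only locally, and only outside the closed set $E$ where the mapping is singular. Continuity recovers the mapping from $S=\mathbb R^n\setminus E$, and one would like it to recover monotonicity too:
$$u\text{ continuous, and locally monotone outside }E\ \Longrightarrow\ u\text{ monotone}.\tag{Rm}$$
The counterpart for cyclically monotone mappings is expressed through the potential:
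$$f\text{ continuous, and locally convex outside }E\ \Longrightarrow\ f\text{ convex}.\tag{Rc}$$

The question of which sets $E$ satisfy (Rc) goes back to Pasqualini [6], who asserted that totally disconnected closed sets do. Tabor and Tabor [9] proved (Rc) when every segment can be approximated by segments missing $E$. Pokorný and Rmoutil [7] obtained a further sufficient condition and refuted Pasqualini's assertion with planar product sets of positive area. Their work leaves open whether a nontrivial planar continuum can satisfy (Rc), and whether a totally disconnected closed null set can violate it. We shall see that both things happen.

Our main result (Theorem 5.2) settles (Rc) for the closed sets covered by countably many Hölder graphs of exponent $2/3$. The only obstruction is a piece of the graph of a difference of two convex functions. Thus a hyperplane violates (Rc), whereas some hypersurfaces of class $C^1$ satisfy it, although they too separate the space. The proof treats first the lines in the direction of the graph (Section 3), and then all other lines by means of a saddle function (Section 4).

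In Section 6 we show that the theorem fails for every exponent below $2/3$, even for functions of class $C^1$. We also construct a totally disconnected compact set of finite $(n-1)$-dimensional measure which violates (Rc). In Section 7 we show that the critical exponent for (Rm) is $1$. So the parallel between monotone and cyclically monotone mappings, which is complete in [3], breaks down here.

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm and $\mathcal H^{m}$ for the $m$-dimensional Hausdorff measure. The right derivative in a real variable $x$ is $\partial_x^+$. A function on a convex set is *d.c.* if it is the difference of two finite convex functions. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. Removable sets: definitions

Given a function $f$ on an open set $\Omega$, let $N(f)$ be the set of points of $\Omega$ having no neighbourhood on which $f$ is convex. Given a mapping $u:\Omega\to\mathbb R^n$, let $N(u)$ be the set of points having no neighbourhood on which $u$ is monotone. These sets are closed in $\Omega$. When $\Omega$ is convex, $f$ is convex if and only if $N(f)=\emptyset$, and $u$ is monotone if and only if $N(u)=\emptyset$. For differentiable $f$ one has $N(f)=N(\nabla f)$.

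**Definition 2.1.** A closed set $E\subset\mathbb R^n$ is *removable for convexity* if, for every open convex $\Omega$, each continuous $f:\Omega\to\mathbb R$ with $N(f)\subset E$ is convex. It is *removable for a class of mappings* if, for every open convex $\Omega$, each $u:\Omega\to\mathbb R^n$ in the class with $N(u)\subset E$ is monotone.

All our counterexamples are defined on the whole space, so the results are unchanged if only $\Omega=\mathbb R^n$ is allowed. Two facts are immediate.

- A closed subset of a removable set is removable.
- If $\mathcal H^{n-1}(E)=0$, then $E$ is removable for convexity and for continuous mappings, because almost every line of a given direction misses $E$.

A *modulus* is a continuous, strictly increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\lambda t)\le\max(1,\lambda)\,\omega(t)$, and $t\le C\omega(t)$ for bounded $t$.

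An *$\omega$-graph* is a set which, in suitable orthonormal coordinates $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, has the equation $y=g(x)$, where $g:\mathbb R^{n-1}\to\mathbb R$ satisfies on each bounded set an inequality
$$|g(x)-g(x')|\le C\,\omega(|x-x'|).\tag{1}$$
For $\omega(t)=t^\alpha$, $0<\alpha\le1$, we speak of an *$\alpha$-Hölder graph*. The modulus and the graph are called *admissible* if
$$\int_0^1\frac{t\,dt}{\omega(t)^3}=+\infty.\tag{2}$$
The modulus $t^\alpha$ is admissible exactly when $\alpha\ge2/3$.

A *d.c. piece* is a set which, in suitable orthonormal coordinates, equals $\{(x,g(x)):x\in B\}$, where $B$ is a nonempty open ball of $\mathbb R^{n-1}$ and $g$ is d.c. on $B$.

The next lemma reduces countably many graphs, with different directions and moduli, to a single one.

**Lemma 2.2.** *Let $N\ne\emptyset$ be relatively closed in an open set $V$ and covered by countably many graphs. Then, for one of these graphs $y=g(x)$, there are an open ball $B$ and a bounded open interval $J\supset g(B)$ such that the closure of $B\times J$ lies in $V$ and $N\cap(B\times J)$ is a nonempty subset of that graph.*

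**Proof.** The set $N$ is locally compact and the graphs are closed. By Baire's theorem, one graph contains a nonempty relatively open subset of $N$. Take a small cylinder around a point of this subset, choosing first $J$ and then $B$. □

## 3. Concave creases

We first show that a graph along which a function bends the wrong way must be d.c. No modulus is needed for this.

**Proposition 3.1.** *Let $B\subset\mathbb R^{n-1}$ be an open ball, $J$ an open interval and $g:B\to J$ continuous. Let $f$ be continuous on $B\times J$ and locally convex outside the graph of $g$. Assume that $f(x_0,\cdot)$ is not convex. Then $g$ is d.c. on a ball $B'$ centred at $x_0$. Moreover, for all $x\in B'$, the point $(x,g(x))$ belongs to $N(f)$ and $f$ is not differentiable at this point.*

**Proof.** i) Put $y_0=g(x_0)$. The function $f(x_0,\cdot)$ is convex on each side of $y_0$. Its right derivative at $y_0$ is therefore smaller than its left derivative, infinite values being allowed. Take $a<b$ strictly between them.

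For small $\delta>0$, the slope of $f(x_0,\cdot)$ over $[y_0+\delta,y_0+2\delta]$ is less than $a$, and its slope over $[y_0-2\delta,y_0-\delta]$ is greater than $b$. The same holds for $f(x,\cdot)$, and $|g(x)-y_0|<\delta$, for all $x$ in a ball $B'$ centred at $x_0$.

Fix $p\in\{a,b\}$ and set $F(x,y)=f(x,y)-py$. By convexity on each side of the graph, $F(x,\cdot)$ is strictly increasing on $[y_0-\delta,g(x)]$ and strictly decreasing on $[g(x),y_0+\delta]$. Since this holds for two values of $p$, the last assertion of the proposition follows.

ii) We claim that $m_p(x)=F(x,g(x))$ is convex on $B'$. Suppose not, and restrict $x$ to a suitable compact segment, identified with a real interval. After subtracting an affine function of $x$ from $F$, we may assume that $m_p$ vanishes at the endpoints and has a positive maximum. This maximum exceeds the maxima of $F(\cdot,y_0\pm\delta)$ over the segment. Choose $\tau>0$ below the former and above the latter two.

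Let $(s,t)$ be a component of $\{m_p>\tau\}$, so that $m_p(s)=m_p(t)=\tau$. For $x\in[s,t]$ there are unique numbers
$$y_0-\delta<V(x)\le g(x)\le U(x)<y_0+\delta\quad\text{with}\quad F(x,V(x))=F(x,U(x))=\tau .$$
The functions $U$ and $V$ have compact graphs, so they are continuous. They coincide at $s$ and $t$, and $V<g<U$ on $(s,t)$.

Let $x\in(s,t)$. Near $(x,U(x))$ the function $F$ is convex, and $\{F\le\tau\}$ coincides with the epigraph of $U$. Hence $U$ is locally convex on $(s,t)$, and so convex. In the same way $V$ is concave. Thus $U-V$ is convex, positive on $(s,t)$ and zero at the endpoints, which is impossible.

iii) It remains to write $g=(m_a-m_b)/(b-a)$. □

Conversely, every d.c. piece carries a concave crease.

**Proposition 3.2.** *For every d.c. piece there is a continuous nonconvex function $f$ on $\mathbb R^n$ such that $N(f)$ is contained in the piece.*

**Proof.** After shrinking the ball $B$, write $g=g_1-g_2$, where $g_1,g_2$ are convex and Lipschitz on $\mathbb R^{n-1}$. Take $\theta\in C_c^\infty(B\times\mathbb R)$ with $0\le\theta\le1$ and $\theta=1$ near a point $z_0$ of the piece. Put
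$$f_\pm(z)=g_1(x)+g_2(x)+A|z|^2\pm\theta(z)\,(y-g(x)).$$
The distributional Hessian of $f_\pm$ is the sum of $(1\mp\theta)D^2g_1+(1\pm\theta)D^2g_2$, of $2A\,\mathrm{Id}$, and of a bounded matrix field independent of $A$. Both functions are therefore convex for large $A$.

The function $f=\min(f_+,f_-)$ coincides with one of them near each point which lies outside the graph or outside the support of $\theta$. On the vertical line through $z_0$ its derivative jumps by $-2$, so $f$ is not convex. □

## 4. Saddle functions and the exponent 2/3

We turn to the case where $f$ is convex on every vertical line. A *saddle function* on an open rectangle $I\times J\subset\mathbb R^2$ is a finite function $K(x,p)$ which is concave in $x$ and convex in $p$. Such a function is locally Lipschitz [8, Theorem 35.1]. We need two lemmas on these functions.

**Lemma 4.1.** *The distributional derivative $K_{xp}$ of a saddle function is locally square integrable.*

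**Proof.** Mollification preserves saddle functions and local Lipschitz bounds. It is thus enough to bound $\int_RK_{xp}^2$, for smooth $K$ and a compact rectangle $R$, in terms of $R$ and $\sup_R|\nabla K|$.

The mapping $(-K_x,K_p)$ is monotone, so $W=(x-K_x,\ p+K_p)$ is injective on $R$. Furthermore,
$$\det DW=(1-K_{xx})(1+K_{pp})+K_{xp}^2\ge K_{xp}^2 .$$
Hence $\int_RK_{xp}^2$ is at most the area of $W(R)$. □

**Lemma 4.2.** *Let $\omega$ be an admissible modulus and $K$ a saddle function on $I\times J$. Let $Z$ be the set of points $(x,p)$ such that $K(\cdot,p)$ is affine on no neighbourhood of $x$. Assume that, for some $C_0>0$,*
$$|p-p'|\le C_0\,\omega(|x-x'|)\qquad\forall\,(x,p),(x',p')\in Z.\tag{3}$$
*Then $K(\cdot,p)$ is affine for every $p\in J$.*

**Proof.** i) Suppose that $K(\cdot,p_0)$ is not affine on some $[a,b]\subset I$. By continuity the same is true for $p$ near $p_0$. Take a nonnegative $\theta\in C_c^\infty(J)$ with $\theta(p_0)>0$, and $t_0>0$ with $I_0=[a-t_0,b+t_0]\subset I$. Define
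$$\gamma(x,p)=-\theta(p)\,\partial_x^+K(x,p),\qquad \widehat\gamma(x,\xi)=\int e^{-i\xi p}\gamma(x,p)\,dp .$$
The function $\gamma$ is bounded on $I_0\times\mathbb R$ and nondecreasing in $x$. The function $m(x)=\widehat\gamma(x,0)$ is nondecreasing, and $m(b)>m(a)$. By Lemma 4.1, $\partial_p\gamma\in L^2(I_0\times\mathbb R)$. Plancherel's theorem gives
$$\int_0^\infty\xi^2e(\xi)\,d\xi<\infty,\qquad\text{where } e(\xi)=\int_{I_0}|\widehat\gamma(x,\xi)|^2dx .\tag{4}$$

ii) Let $0<t\le t_0$ and $0<\xi\le1/(C_0\omega(t))$. For $x\in[a-t,b]$, the function $\gamma(x+t,\cdot)-\gamma(x,\cdot)$ is nonnegative. It vanishes at $p$ unless $Z$ meets $[x,x+t]\times\{p\}$. By (3), it therefore vanishes outside a set of diameter at most $1/\xi$. Since $\cos1>1/2$,
$$|\widehat\gamma(x+t,\xi)-\widehat\gamma(x,\xi)|\ge\tfrac12\,[m(x+t)-m(x)].$$
On the other hand,
$$\int_{a-t}^b[m(x+t)-m(x)]\,dx=\int_b^{b+t}m-\int_{a-t}^am\ \ge\ t\,[m(b)-m(a)].$$
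The Cauchy–Schwarz inequality now yields $e(\xi)\ge ct^2$, with $c$ independent of $t$ and $\xi$.

iii) For fixed $\xi>0$, the values of $t$ allowed in ii) form an interval $T_\xi$ with left endpoint $0$. So $e(\xi)\ge2c\int_{T_\xi}t\,dt$, and
$$\int_0^\infty\xi^2e(\xi)\,d\xi\ \ge\ 2c\int_0^{t_0}t\int_0^{1/(C_0\omega(t))}\xi^2\,d\xi\,dt=\frac{2c}{3C_0^3}\int_0^{t_0}\frac{t\,dt}{\omega(t)^3}=+\infty .$$
This contradicts (4). □

**Theorem 4.3 (One direction is enough).** *Let $B\subset\mathbb R^{n-1}$ be an open ball and $J$ an open interval. Let $g:B\to\mathbb R$ satisfy (1) with an admissible modulus. Let $f$ be continuous on $B\times J$, locally convex outside the graph of $g$, and convex in $y$ for each $x$. Then $f$ is convex.*

**Proof.** Every segment lies in a vertical plane, so we may assume that $n=2$. Suppose that $f$ is not convex. Then midpoint convexity fails on a nonvertical segment.

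The hypotheses are preserved by affine changes of variables which keep the vertical direction, and by adding affine functions to $f$. We may thus assume that $f$ is defined near $Q=[-1,1]\times[-r,r]$ and that $f(0,0)=0>f(\pm1,0)$. After multiplying $\omega$ by a constant, (1) holds on $[-1,1]$ with $C=1$.

i) *Construction of a saddle function.* Put $F=f+\varepsilon x^2$, with $\varepsilon>0$ so small that $F(\pm1,0)<0$. For $|x|\le1$ and $|p|<1$ define
$$\Phi(x,p)=\max_{|y|\le r}\,[F(x,y)-Ay^2+py].$$
We take $A>0$ so large that $\Phi(\pm1,0)<0$ and that all maximizers satisfy $|y|\le r/2$. Let $K(\cdot,p)$ be the least concave majorant of $\Phi(\cdot,p)$ on $[-1,1]$:
$$K(x,p)=\max\{\lambda\Phi(x_1,p)+(1-\lambda)\Phi(x_2,p):\ \lambda\in[0,1],\ |x_i|\le1,\ \lambda x_1+(1-\lambda)x_2=x\}.$$
This is a supremum of affine functions of $p$, so $K$ is a saddle function.

The function $K(\cdot,0)$ is continuous on $[-1,1]$, nonnegative at $0$ and negative at $\pm1$. Hence it is not affine on $I=(-1+\delta,1-\delta)$ for some $\delta>0$. Let $Z\subset I\times(-1,1)$ be as in Lemma 4.2. We shall reach a contradiction by proving (3).

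ii) *Points of $Z$ come from the graph.* Let $(x,p)\in Z$. Then $K(x,p)=\Phi(x,p)$. Otherwise the maximum defining $K$ would be attained with $x$ strictly between $x_1$ and $x_2$, and $K(\cdot,p)$ would be affine between these points.

Let $y$ be a maximizer for $\Phi(x,p)$, let $s$ be a supergradient of $K(\cdot,p)$ at $x$, and put $q=2Ay-p$. Define
$$H(h,v)=F(x+h,y+v)-F(x,y)-sh-qv .$$
The inequality $\Phi(x+h,p)\le\Phi(x,p)+sh$ gives
$$H(h,v)\le Av^2\qquad\text{whenever }(x+h,y+v)\in Q.\tag{5}$$
If $y\neq g(x)$, then $H(\cdot,0)$ is strictly convex near $0$ and has a maximum there, which is absurd. So $y=g(x)$.

The convex function $H(0,\cdot)$ vanishes at $0$. By (5), it is differentiable there with derivative $0$. Consequently
$$F_y(x,y)=q,\qquad H(0,v)\ge0 .\tag{6}$$
In particular, $p$ is determined by $x$.

iii) *Proof of (3).* Let $(x',p')$ be another point of $Z$, with associated $y'=g(x')$ and $q'=2Ay'-p'$. Put $h=x'-x\neq0$ and $\ell=2\omega(|h|)$. Since $|p-p'|\le2$, it is enough to consider the case where $|h|\le\delta$ and $2\ell\le r/2$.

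Let $\ell\le|v|\le2\ell$. The horizontal segment joining the points $(x\pm h,y+v)$ misses the graph, so $F$ is convex on it. By (5) and (6),
$$Av^2\ge H(h,v)\ge2H(0,v)-H(-h,v)\ge-Av^2 .$$
The convex function $H(h,\cdot)$ has derivative $q'-q$ at the point $y'-y\in[-\ell/2,\ell/2]$. This derivative lies between the slopes over $[-2\ell,-\ell]$ and over $[\ell,2\ell]$. Hence $|q'-q|\le5A\ell$, and
$$|p-p'|\le|q-q'|+2A|y-y'|\le6A\ell=12A\,\omega(|x-x'|).$$
This is (3). Lemma 4.2 now says that $K(\cdot,0)$ is affine on $I$, contrary to i). □

Three earlier results are close to the arguments of this section.

i) Lemma 4.1 is an instance of the known integrability of Jacobians of monotone mappings; see Alberti and Ambrosio [1].

ii) Envelopes and their contact sets were used to remove singularities by Caffarelli, Li and Nirenberg [2]. By that method, Dinew and Dinew [4] proved that a subharmonic function which is plurisubharmonic outside a closed null set is plurisubharmonic. No subharmonicity is available in Theorem 4.3, and Section 6 shows that measure zero is not enough there.

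iii) Tecu [10] found the threshold $2/3$ for the removability of planar Hölder graphs for continuous $W^{1,2}$ functions, with a positive result above $2/3$ and examples below. Lemma 4.2 is a statement of that kind for the function $\gamma$. The monotonicity of $\gamma$ in $x$ replaces continuity and gives the endpoint.

## 5. Removability for convex functions and their gradients

The two preceding sections combine into a description of the set where convexity fails.

**Theorem 5.1 (Structure of the nonconvexity set).** *Let $f$ be continuous on an open set $\Omega\subset\mathbb R^n$. Assume that $N(f)$ is covered by countably many admissible graphs. Then every open set which meets $N(f)$ contains a d.c. piece which is a relatively open subset of $N(f)$, and at no point of which $f$ is differentiable.*

**Proof.** Let $V\subset\Omega$ be open and meet $N(f)$. Apply Lemma 2.2 to $N(f)\cap V$. On the resulting cylinder $B\times J$, the function $f$ is locally convex outside one admissible graph, and it is not convex. By Theorem 4.3, some $f(x_0,\cdot)$ is not convex. Proposition 3.1 then gives a ball $B'\subset B$ such that $N(f)\cap(B'\times J)$ is the required piece. □

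**Theorem 5.2 (Characterization of removability).** *Let $E\subset\mathbb R^n$ be closed and covered by countably many admissible graphs, for instance by $2/3$-Hölder graphs. Then:*

1. *$E$ is removable for convexity if and only if it contains no d.c. piece.*
2. *Every differentiable function on an open convex set which is locally convex outside $E$ is convex. In particular, $E$ is removable for continuous gradient mappings.*

**Proof.** The necessity in *1.* is Proposition 3.2. The other assertions follow from Theorem 5.1, which forces $N(f)=\emptyset$ in both cases. □

For a single graph, the criterion can be read on the function $g$.

**Corollary 5.3.** *An admissible graph $y=g(x)$ is removable for convexity if and only if $g$ is d.c. on no ball.*

**Proof.** The necessity is again Proposition 3.2. For the sufficiency, observe that the piece found in the proof of Theorem 5.1 is the graph of a d.c. restriction of $g$. □

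**Corollary 5.4.** *There is a hypersurface of $\mathbb R^n$, of class $C^{1,\beta}$ for all $\beta<1$, which is removable for convexity. In particular, the plane contains removable arcs.*

**Proof.** Take $g(x)=\sum_{k\ge0}4^{-k}\sin(2^kx_1)$. Its derivative $\sum 2^{-k}\cos(2^kx_1)$ is Hölder continuous of every exponent below $1$. By Hardy's theorem [5], this derivative has a finite derivative at no point. It is therefore not a difference of monotone functions on any interval, and Corollary 5.3 applies. □

No hypersurface of class $C^{1,1}$ is removable, since $C^{1,1}$ functions are locally d.c. At the other end of the scale, Corollary 5.3 applies to the nowhere differentiable Weierstrass functions $\sum2^{-\alpha k}\cos(2^kx)$ with $2/3\le\alpha<1$.

In the language of [3], Theorem 5.2 reads as follows. Let $E$ be as in the theorem, with no d.c. piece. Let $f$ be continuous on $\mathbb R^n$ and locally convex on the dense set $S=\mathbb R^n\setminus E$, and let $\Gamma$ be its local subdifferential on $S$. Extend $\Gamma$ by taking at each point the closed convex hull of the limits of its values along $S$. This extension equals $\partial f$ by [3, Theorem 5.3], and so it is maximal monotone, although no global inequality was assumed.

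Recall also Zajíček's theorem [11] that the nondifferentiability points of a convex function are covered by countably many d.c. hypersurfaces. Theorem 5.1 shows that the same surfaces govern the failure of convexity.

## 6. Nonremovable Cantor sets

Our examples reverse the passage from $f$ to a saddle function. The tool is partial conjugation, the classical link between convex functions and saddle functions [8, Section 33]. In this section $(x,y)\in\mathbb R\times\mathbb R^m$.

**Lemma 6.1.** *Let $\varphi(x,p)$ be bounded and continuous on $\mathbb R\times\mathbb R^m$ and of class $C^2$ in $p$, with $\nabla_p\varphi$ continuous and $D_p^2\varphi$ bounded. Let $Z$ be compact. Assume that every point outside $Z$ has a product neighbourhood on which $\varphi$ is convex in $x$, and that some $\varphi(\cdot,p_0)$ is not constant. Take $\varepsilon>0$ with $\varepsilon\|D^2_p\varphi\|\le1/2$ and put*
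$$\Theta(x,p)=(x,\ p-\varepsilon\nabla_p\varphi(x,p)),\qquad f(x,y)=\max_p\Big[\langle p,y\rangle-\tfrac12|p|^2+\varepsilon\varphi(x,p)\Big].$$
*Then $\Theta$ is a homeomorphism, $f$ is continuous and not convex, and $N(f)\subset\Theta(Z)$. If $\varphi$ is Lipschitz in $x$ uniformly in $p$, then $f$ is locally Lipschitz. If $\varphi$ is of class $C^1$, so is $f$, and*
$$\nabla f(\Theta(x,p))=(\varepsilon\varphi_x(x,p),\ p).\tag{7}$$

**Proof.** Denote the bracket by $\Psi(z,p)$, where $z=(x,y)$. It is strongly concave in $p$. Its maximizer $p(z)$ is the fixed point of the contraction $p\mapsto y+\varepsilon\nabla_p\varphi(x,p)$, and depends continuously on $z$. So $\Theta$ is a homeomorphism and $f$ is continuous. The regularity assertions follow from
$$\Psi(z',p(z))-\Psi(z,p(z))\le f(z')-f(z)\le\Psi(z',p(z'))-\Psi(z,p(z')).$$

Let $z\notin\Theta(Z)$. Near $z$, the maximum can be restricted to a small neighbourhood of $p(z)$. The corresponding functions $\Psi(\cdot,p)$ are convex on a common neighbourhood of $z$. Hence $z\notin N(f)$.

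Finally, biconjugation in $y$ gives
$$\inf_y\,[f(x,y)-\langle p_0,y\rangle]=\varepsilon\varphi(x,p_0)-\tfrac12|p_0|^2 .$$
If $f$ were convex, this bounded nonconstant function of $x\in\mathbb R$ would be convex, which is impossible. □

We obtain $\varphi$ by splitting a crease repeatedly. Let $\rho(x)=(1+x^2)/2$ for $|x|\le1$ and $\rho(x)=|x|$ otherwise. Generation $k$ consists of finitely many compact boxes $I_w\times Q_w$ with pairwise disjoint intervals $I_w$, of points $x_w\in I_w$, and of nonnegative $C^2$ functions $\chi_w$ supported in $Q_w$. Generation $0$ has a single member, with point $0$ and function $\chi\not\equiv0$. Each box contains the boxes of its children, and each $\chi_w$ is the sum of the functions of its children. Put
$$\varphi_k(x,p)=\chi(p)\rho(x)-\sum_{|w|=k}\chi_w(p)\,|x-x_w|,\qquad Z=\bigcap_k\bigcup_{|w|=k}I_w\times Q_w,\tag{8}$$
where $|w|$ is the generation of $w$. The function $\varphi_0$ has compact support.

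Suppose that the $\varphi_k$ converge uniformly, together with their first two derivatives in $p$, to a function $\varphi$. Suppose also that the intervals of generation $1$ miss an open subinterval of $(-1,1)$. Then Lemma 6.1 applies to $\varphi$ and $Z$. Indeed, a point outside $Z$ has a product neighbourhood which misses all boxes of some generation. There the sum in (8) is affine in $x$ for all large $k$, so $\varphi-\chi\rho$ is affine in $x$. For the same reason, $\varphi(\cdot,p_0)$ is strictly convex on the omitted subinterval when $\chi(p_0)>0$.

**Theorem 6.2 (The exponent 2/3 is sharp).** *Let $0<\alpha<2/3$ and $0<\beta<1-\alpha$. There are a totally disconnected compact subset $E$ of an $\alpha$-Hölder graph in $\mathbb R^2$ and a nonconvex function $f\in C^{1,\beta}_{\rm loc}(\mathbb R^2)$ with $N(f)\subset E$.*

**Proof.** i) *Parameters.* Choose $a$ with $\alpha<a<\min(2/3,1-\beta)$. For large $\nu$, the integers $P=\lceil\nu^a\rceil$, $L=2\lceil\nu^{1-a}\rceil$ and $M=6PL$ satisfy
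$$P\ge M^\alpha,\qquad L\ge M^\beta,\qquad P^2<LM .$$
The last inequality allows us to fix $\lambda$ with $\max(1,P/L)<\lambda<\sqrt{M/L}$. Then
$$\lambda^2/M<1/L,\qquad\lambda/M<1/P.\tag{9}$$

ii) *The boxes.* Let $\chi$ be the convolution of four copies of the indicator function of $[0,1]$. It is of class $C^2$, supported in $[0,4]$ and bounded by $1$. Splitting $[0,1]$ into $P$ equal parts in each factor gives
$$\chi(p)=\sum_{i=0}^{4P-4}c_i\,\chi(Pp-i),\qquad 0<c_i\le1 .$$
Here $P^3c_i$ is the number of quadruples in $\{0,\dots,P-1\}^4$ with sum $i$.

For the integers $j$ with $1\le|j|\le(4P-3)L/2$, let $i_j$ be the remainder of $|j|$ modulo $4P-3$, and put
$$a_j=c_{i_j}/L,\qquad T_j(x,p)=\Big(\frac{x+3j}M,\ \frac{p+i_j}P\Big).$$
Each remainder occurs $L$ times, so $\chi(p)=\sum_ja_j\chi(Pp-i_j)$. The maps $T_j$ send $R=[-1,1]\times[0,4]$ into itself. The projections of the boxes $T_j(R)$ on the $x$-axis are separated by gaps of length at least $1/M$.

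For a word $w=(j_1,\dots,j_k)$, write
$$T_w(x,p)=T_{j_1}\circ\dots\circ T_{j_k}(x,p)=(x_w+M^{-k}x,\ p_w+P^{-k}p).$$
Put $a_w=a_{j_1}\cdots a_{j_k}\le L^{-k}$. We use (8) with $I_w\times Q_w=T_w(R)$ and $\chi_w(p)=a_w\chi(P^k(p-p_w))$.

iii) *Convergence.* One has
$$h_k:=\varphi_{k+1}-\varphi_k=M^{-k}\sum_{|w|=k}a_w\,\psi\circ T_w^{-1},$$
where
$$\psi(x,p)=\sum_ja_j\,\chi(Pp-i_j)\,\big(|x|-|x-3j/M|\big).$$
The terms with indices $j$ and $-j$ cancel for $|x|\ge1$, so $\psi$ is supported in $R$. Since the intervals $I_w$ are disjoint, we get for $r=0,1,2$
$$|\partial_p^rh_k|\le C\Big(\frac{P^r}{LM}\Big)^k,\qquad|\partial_p^r\partial_x^+h_k|\le C\Big(\frac{P^r}{L}\Big)^k.\tag{10}$$
As $P^2<LM$, the sequence $\varphi_k$ converges as required, and Lemma 6.1 provides $f$ and $E=\Theta(Z)$. The boxes of each generation are disjoint and their diameters tend to $0$. Hence $Z$ and $E$ are totally disconnected.

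iv) *The set $E$ lies in a Hölder graph.* Let $|x-x'|\le2M^{-k}$. Use the second estimate of (10) for the indices below $k$ and the first one for the others. This gives
$$|\varphi_p(x,p)-\varphi_p(x',p)|\le C(\lambda/M)^k.\tag{11}$$
Take two distinct points $(x,p),(x',p')$ of $Z$, and let $k$ be the last generation in which they share a box. Then $M^{-k-1}\le|x-x'|\le2M^{-k}$ and $|p-p'|\le4P^{-k}$. By (9) and (11), their images under $\Theta$ satisfy
$$|y-y'|\le CP^{-k}\le C_1|x-x'|^\alpha .$$
So $E$ lies in the graph of the $\alpha$-Hölder function $g(x)=\min_{(x',y')\in E}[y'+C_1|x-x'|^\alpha]$.

v) *Regularity of $f$.* The function $\varphi$ is d.c. in $x$, and (10) gives $|\partial_x^+\varphi-\partial_x^+\varphi_k|\le CL^{-k}$. It also shows that $\partial_x^+\varphi_k$ is $C\lambda^k$-Lipschitz in $p$. An interval of length $M^{-k}$ contains at most one point $x_w$ of generation $k$, and $\chi_w\le L^{-k}$. Hence, for $|x-x'|\le M^{-k}$,
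$$|\partial_x^+\varphi(x,p)-\partial_x^+\varphi(x',p')|\le C\,(L^{-k}+\lambda^k|p-p'|).\tag{12}$$
Thus $\partial_x^+\varphi$ is continuous and $\varphi$ is of class $C^1$.

Let $z=\Theta(x,p)$ and $z'=\Theta(x',p')$ satisfy $|z-z'|\le M^{-k}$. From (11) and $\varepsilon|\varphi_{pp}|\le1/2$ we get $|p-p'|\le C(\lambda/M)^k$. Then (7), (9) and (12) give
$$|\nabla f(z)-\nabla f(z')|\le CL^{-k}\le CM^{-\beta k}.$$
This proves that $f\in C^{1,\beta}_{\rm loc}$. □

By adding $n-2$ variables on which $f$ does not depend, one obtains the set $E\times\mathbb R^{n-2}$ inside an $\alpha$-Hölder graph of $\mathbb R^n$. Its components have dimension $n-2$, so it contains no d.c. piece. Both parts of Theorem 5.2 therefore fail for $\alpha<2/3$ in every dimension $n\ge2$.

When no modulus is prescribed, the same scheme gives much smaller sets.

**Theorem 6.3.** *There are a totally disconnected compact set $E\subset\mathbb R^n$ with $\mathcal H^{n-1}(E)<\infty$ and a locally Lipschitz nonconvex function $f$ on $\mathbb R^n$ with $N(f)\subset E$.*

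**Proof.** i) Put $m=n-1$. We construct generations in which each $Q_w$ is a cube, of side $\ell_w$, each $\chi_w$ is smooth and supported in the interior of $Q_w$, and
$$\sum_{|w|=k}\ell_w^{\,m}<2.\tag{13}$$
Start from the unit cube. Suppose that the cubes, the functions and the distinct points $x_w$ of generation $k$ are chosen, and let $s_k$ be the smallest side.

The function $\nabla_p\varphi_k$ is Lipschitz in $x$, uniformly in $p$. We can therefore choose disjoint intervals $I_w$ centred at the $x_w$, of positive length at most $s_k$ and contained in the intervals of the parents, on which $\nabla_p\varphi_k(\cdot,p)$ varies by at most $s_k$ for every $p$.

Divide $Q_w$ by a fine grid, keep the cubes which meet the support of $\chi_w$, and enlarge them slightly. This gives cubes $Q_{wi}\subset Q_w$, of side at most $s_k/2$, whose interiors cover that support and for which (13) still holds. A partition of unity splits $\chi_w$ into functions $\chi_{wi}$.

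Finally, choose distinct points $x_{wi}$ in the interior of $I_w$. We have
$$\varphi_{k+1}-\varphi_k=\sum_{w,i}\chi_{wi}(p)\,\big(|x-x_w|-|x-x_{wi}|\big).$$
We take the $x_{wi}$ so close to $x_w$ that this function and its first two derivatives in $p$ are bounded by $s_k$.

ii) Since $s_{k+1}\le s_k/2$, the sequence converges as required, and $|\nabla_p\varphi-\nabla_p\varphi_k|\le2s_k$. All the $\varphi_k$ are Lipschitz in $x$ with constant $2\max\chi$. Lemma 6.1 gives a locally Lipschitz nonconvex function $f$ and the totally disconnected compact set $E=\Theta(Z)$.

On a box $I_w\times Q_w$ of generation $k$, the function $\nabla_p\varphi$ varies by at most $5s_k+C\ell_w$. Hence $\Theta(I_w\times Q_w)$ has diameter at most $C\ell_w$, with $C$ independent of $w$ and $k$. By (13), $\mathcal H^m(E)<\infty$. □

Since closed $\mathcal H^{n-1}$-null sets are removable, finite measure cannot be replaced by measure zero in Theorem 6.3.

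## 7. Monotone mappings

Without a potential there is no saddle function, and we fall back on a count of crossings.

**Proposition 7.1.** *Let $E\subset\mathbb R^n$ be closed and covered by countably many $\alpha$-Hölder graphs. If $\alpha=1$, then $E$ is removable for continuous mappings. If $0<\beta\le1$ and $\alpha+\beta>1$, then $E$ is removable for locally $\beta$-Hölder mappings.*

**Proof.** By Lemma 2.2 applied to $N(u)$, it suffices to prove that $u$ is monotone on a relatively compact cylinder in which it is locally monotone outside one graph. Let $\eta$ be the modulus of continuity of $u$ on this cylinder. In both cases $t^{\alpha-1}\eta(t)\to0$ as $t\downarrow0$.

Let $e$ be the vertical unit vector and $[z,z+h]$ a segment in the cylinder. Divide it into $k$ equal parts, and translate it by $\tau e$ with $|\tau|\le r$, where $r$ is small. For each part, the values of $\tau$ for which its translate meets the graph lie in an interval of length $Ck^{-\alpha}$. The increment of $\langle u,h\rangle$ along the translated part is at least $-|h|\,\eta(|h|/k)$ for these values, and is nonnegative for the others. Therefore
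$$\int_{-r}^r\langle u(z+h+\tau e)-u(z+\tau e),h\rangle\,d\tau\ge-Ck^{1-\alpha}\eta(|h|/k).$$
Let $k\to\infty$, divide by $2r$ and let $r\to0$. □

For general mappings the exponents in this count cannot be improved. The example is a Cantor family of translates of a staircase deprived of its steps. A single such staircase was used for another purpose in [7].

**Theorem 7.2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are a totally disconnected compact subset $E$ of an $\alpha$-Hölder graph in $\mathbb R^2$ and a $\beta$-Hölder mapping $u:\mathbb R^2\to\mathbb R^2$ which is not monotone, but which is the gradient of a convex function near each point outside $E$.*

**Proof.** i) Choose integers $P,L\ge2$ such that $M=2PL$ satisfies $P\ge M^\alpha$ and $L\ge M^\beta$. Define
$$D_1=\Big\{\sum_{k\ge1}2Li_kM^{-k}:\ 0\le i_k<P\Big\},\qquad D_2=\Big\{\sum_{k\ge1}2j_kM^{-k}:\ 0\le j_k<L\Big\},$$
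where the $i_k$ and $j_k$ are integers. The points of $D_1$, $D_2$ and $D_1+D_2$ lie in $[0,1]$ and have even digits in base $M$. Two such numbers whose digits first differ at place $k$ are more than $M^{-k}$ apart.

Let $\sigma_1,\sigma_2$ be the distribution functions of the probability measures on $D_1,D_2$ for which the digits are independent and uniform. On an interval of length $M^{-k}$ they increase by at most $P^{-k}$ and $L^{-k}$ respectively. So both are continuous and $\sigma_2$ is $\beta$-Hölder. Each $\sigma_i$ is locally constant outside $D_i$.

ii) Consider the change of variables
$$x=s+t,\qquad y=\sigma_1(s)-t .$$
It is a homeomorphism of the plane. Its inverse is Lipschitz, since $s=(\mathrm{Id}+\sigma_1)^{-1}(x+y)$ and $t=x-s$. Let $E$ be the image of $D_1\times D_2$. It is compact and totally disconnected.

The digit $2(Li_k+j_k)$ of $s+t$ determines $i_k$ and $j_k$. If two points of $E$ first differ at place $k$, then $|x-x'|>M^{-k}$ and
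$$|y-y'|\le P^{1-k}+M^{1-k}\le C|x-x'|^\alpha .$$
As in Theorem 6.2, it follows that $E$ lies in an $\alpha$-Hölder graph.

iii) Put $u(x,y)=(0,-\sigma_2(t))$. This mapping is $\beta$-Hölder. At a point outside $E$, either $t\notin D_2$ or $s\notin D_1$. In the first case $u$ is locally constant. In the second, $\sigma_1(s)$ is locally equal to a constant $b$, so that $u=(0,-\sigma_2(b-y))$. This is the gradient of a convex function of $y$.

However, $u(0,0)=(0,0)$ and $u(2,0)=(0,-1)$. By continuity, (Mon) fails for $z=(2,\tau)$ and $z'=(0,0)$ when $\tau>0$ is small. □

The example extends to $\mathbb R^n$ by adding variables on which $u$ does not depend, together with zero components. Theorems 5.2, 6.2 and 7.2 and Proposition 7.1 now give the two thresholds.

**Corollary 7.3 (The two exponents).** *Let $n\ge2$ and $0<\alpha\le1$.*

1. *All $\alpha$-Hölder graphs of $\mathbb R^n$ are removable for continuous gradient mappings if and only if $\alpha\ge2/3$.*
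2. *All $\alpha$-Hölder graphs of $\mathbb R^n$ are removable for continuous mappings if and only if $\alpha=1$.*

For $2/3\le\alpha<1$, the compact set of Theorem 7.2 is thus removable for convexity but not for continuous mappings.

Some questions remain. For $\beta$-Hölder mappings we have not treated the line $\alpha+\beta=1$, except for gradients with $\alpha\ge2/3$. We have shown that condition (2) is sharp among powers, but not that it is necessary for general moduli. Finally, Theorem 6.3 shows that d.c. pieces cannot characterize removability for arbitrary closed sets, even of finite $\mathcal H^{n-1}$-measure.
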